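# The Exact Worst-Case Exponent of Parallel Tempering for Restricted Boltzmann Machines with Bounded Inputs and a Small Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Igel proved a lower bound on the spectral gap of parallel tempering (PT) for binary restricted Boltzmann machines (RBMs). It decays exponentially in the parameters and is best for uniformly spaced inverse temperatures. We determine the true dependence on the parameter size and the temperatures for RBMs with a small hidden layer.

Suppose that the input to each of the $m$ visible units has absolute value at most $2a$, that there are $n\ge2$ hidden units with arbitrary biases, and that PT uses $N+1$ chains. For fixed $a$ and $nN=o(m)$, the smallest spectral gap is $\exp(-\kappa m+o(m))$, where $\kappa$ is an explicit function of $a$ and the inverse temperatures. Over all choices of temperatures, the minimum of $\kappa$ is the Chernoff information between an unbiased and a maximally activated unit. Four chains attain this minimum for every $a$, while uniform spacing needs $\Omega(a/\ln a)$ chains to attain it for large $a$. As $a\to0$, the three inverse temperatures $0,1/\sqrt2,1$ are optimal to leading order, and uniform spacing needs five.

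*Keywords:* restricted Boltzmann machines, parallel tempering, spectral gap, temperature spacing, Chernoff information

## 1. Introduction

Parallel tempering (PT, [1]) runs Markov chains at several temperatures and lets neighbouring chains exchange states. It is a standard sampler for training restricted Boltzmann machines (RBMs) [2, 3]. Fischer and Igel [4] gave the first lower bound on its spectral gap for these models. Their bound has three exponential factors, depending on the layer sizes, on the size of the parameters, and on the largest difference between consecutive inverse temperatures. The last factor favours uniform spacing. They left open whether this spacing is optimal, and they asked for conditions under which mixing is torpid.

The general bounds for PT do not settle the spacing question. Those based on decomposing the state space [5, 6, 7] involve powers of overlap and bottleneck ratios, so they can lose a factor in the exponent. A recent bound in terms of the partition function [8] is optimized by geometric spacing. In the other direction, first-order phase transitions are known to cause torpid mixing [9, 10]. Machta [11] studied simple free energy landscapes and proposed computing the equilibration time at such a transition.

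Temperatures have also been optimized for other criteria, including expected jump distance [12], round trip rate [13], and the variance of infinite swapping at low temperature [14]. Zhou [15] gives conditions on the temperatures for polynomial mixing of simulated tempering on mixtures, which are sharp up to logarithmic factors. The analyses of RBMs in [16, 17, 18] concern untempered samplers.

We consider RBMs whose visible units receive bounded input, and we prove an upper and a lower bound on the worst spectral gap for any given temperatures. The exponents match when there are at least two hidden units and the product of the numbers of hidden units and chains is small compared with the number of visible units. To our knowledge, this is the first exact worst-case exponent of PT for RBMs as a function of the temperatures. It identifies the best exponent that any spacing can guarantee, and it shows that uniform spacing with a given number of chains need not reach it.

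Section 2 fixes the notation and section 3 states the results. Section 4 collects two general tools, which are used in the proof in section 5. Sections 6 and 7 contain the discussion and the conclusion.

## 2. Background

### 2.1. Restricted Boltzmann machines

A binary RBM is the distribution $\pi\propto e^{-E}$ on pairs $(\boldsymbol v,\boldsymbol h)\in\{0,1\}^m\times\{0,1\}^n$, where

$$E(\boldsymbol v,\boldsymbol h)=-\sum_{i,j}h_iw_{ij}v_j-\sum_jb_jv_j-\sum_ic_ih_i .$$

For $a>0$, let $\mathcal R(m,n,a)$ be the class of RBMs satisfying

$$\Big|b_j+\sum_iw_{ij}h_i\Big|\le2a\qquad\text{for all }j\text{ and }\boldsymbol h .$$

Equivalently, every activation probability $\pi(v_j=1\mid\boldsymbol h)$ lies between $\mathrm{sig}(-2a)$ and $\mathrm{sig}(2a)$, where $\mathrm{sig}$ is the logistic function. The hidden biases are unrestricted.

### 2.2. The spectral gap

Let $P$ be a transition matrix that is reversible with respect to a distribution $p$. Its spectral gap is

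$$\mathrm{Gap}(P)=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\mathrm{Var}_p(f)},\qquad \mathcal E(f)=\frac12\sum_{x,x'}p(x)P(x,x')\big(f(x)-f(x')\big)^2 . \tag{1}$$

If $P$ is nonnegative definite, $1-\mathrm{Gap}(P)$ is its asymptotic rate of convergence.

### 2.3. Parallel tempering

A *ladder* is a sequence $0=\beta_0<\dots<\beta_N=1$. The chain at *level* $t$ targets $\pi_t\propto e^{-\beta_tE}$. The PT chain has states $\boldsymbol x=(\boldsymbol x_{[0]},\dots,\boldsymbol x_{[N]})$ and stationary distribution $\pi_{\rm PT}=\prod_t\pi_t$. It is built from two kinds of *elementary moves*, both of which preserve $\pi_{\rm PT}$.

- A *layer update* resamples the visible or the hidden layer at one level from its conditional distribution.
- A *swap attempt* exchanges $\boldsymbol x_{[t]}$ and $\boldsymbol x_{[t+1]}$ with probability
$$\min\left\{1,\frac{\pi_t(\boldsymbol x_{[t+1]})\pi_{t+1}(\boldsymbol x_{[t]})}{\pi_t(\boldsymbol x_{[t]})\pi_{t+1}(\boldsymbol x_{[t+1]})}\right\}.$$

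We study the same matrix $P=QTQ$ as [4]. Both $T$ and $Q$ hold with probability $1/2$. Otherwise, $T$ updates a uniformly chosen layer at a uniformly chosen level, and $Q$ attempts a swap at a uniformly chosen pair of adjacent levels. The matrix $P$ is reversible and nonnegative definite.

## 3. Main Result

For $s\in[0,1]$ put

$$\ell(s)=\ln\cosh(as),\qquad y(s)=\ell(s)/s,\qquad y(0)=0 .$$

The function $y$ increases strictly from $0$ to $\ell(1)$. For $z\in[0,\ell(1)]$ define

$$q_z(s)=\ell(s)-zs=s\,(y(s)-z),\qquad I(z)=-\min_{0\le s\le1}q_z(s),\qquad C=I(\ell(1)).$$

Then $q_z$ is convex and $0\le I(z)\le C$. The number $C=\max_s\{s\ell(1)-\ell(s)\}>0$ is the Chernoff information [19] between the Bernoulli distributions with parameters $1/2$ and $\mathrm{sig}(2a)$.

Given a ladder, write $y_t=y(\beta_t)$ and $\bar\beta_t=(\beta_t+\beta_{t+1})/2$. For $0\le t<N$ let

$$A_t(z)=q_z(\beta_{t+1})+I(z),\qquad B_t(z)=q_z(\beta_{t+1})-2q_z(\bar\beta_t).$$

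The *exponent* $\kappa$ of the ladder is defined by

$$K_t=\max_{y_t\le z\le y_{t+1}}\min\{A_t(z),B_t(z)\},\qquad \kappa=\max\{C,K_0,\dots,K_{N-1}\}. \tag{2}$$

**Theorem 1.** *Let $a>0$ and fix a ladder with exponent $\kappa$.*

*(a) Every RBM in $\mathcal R(m,n,a)$ satisfies*

$$\mathrm{Gap}(P)\ \ge\ \frac{\exp(-\kappa m-a\sqrt{2m})}{2^{n+9}(N+1)^2\,(3\cdot2^n)^{N+1}} .$$

*(b) If $n\ge2$ and $Cm\ge1$, some RBM in $\mathcal R(m,n,a)$ satisfies*

$$\mathrm{Gap}(P)\le2^{15}Ne^{-\kappa m}.$$

*Under the same assumptions, a single RBM in $\mathcal R(m,n,a)$ satisfies $\mathrm{Gap}(P)\le2^{11}e^{-Cm}$ for all ladders of all lengths.*

*In particular, if $a$ is fixed, $n\ge2$ and $nN=o(m)$, then*

$$\inf_{\mathcal R(m,n,a)}\mathrm{Gap}(P)=e^{-\kappa m+o(m)} .$$

The proof is in section 5. Formula (2) reduces the choice of temperatures to an explicit optimization problem, which Appendix A treats to obtain the next two corollaries.

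**Corollary 1.** *For $a>0$ define $\gamma$ by $a\tanh(a\gamma)=\ln\cosh a$. The ladder*

$$\beta_0=0,\qquad\beta_1=\gamma,\qquad\beta_2=\begin{cases}(3+4\gamma)/7,&a\le3,\\ 8\gamma/5,&a>3,\end{cases}\qquad\beta_3=1$$

*has the smallest possible exponent, $\kappa=C$. For $a>3$, the uniform ladder $\beta_t=t/N$ has $\kappa>C$ whenever $N<a/\ln(3a)$.*

Thus, for fixed $a$ and $2\le n=o(m)$, four chains guarantee a gap of $e^{-Cm-o(m)}$ on $\mathcal R(m,n,a)$. No larger number of chains improves this exponent, even if the ladder is chosen with knowledge of the RBM.

**Corollary 2.** *For every fixed ladder,*

$$\lim_{a\to0}\frac{\kappa}{a^2}=\frac12\left(\max\left\{\frac12,\ \max_{0\le t<N}\Big(\frac{\beta_t+\beta_{t+1}}{\sqrt2}-\beta_t\Big)\right\}\right)^2 .$$

*Among ladders with three chains, only $(0,1/\sqrt2,1)$ attains the minimum value $1/8$. A uniform ladder attains it exactly when it has at least five chains.*

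The slow convergence in Theorem 1(b) is also visible in the original chain at $\beta_N=1$, and it does not rely on reversibility. The following statement, proved in Appendix B, covers the alternating Gibbs updates and even–odd swaps used in practice.

**Corollary 3.** *Let $n\ge2$ and $Cm\ge1$, and take the first RBM of Theorem 1(b). Apply any sequence of $k$ elementary moves chosen independently of the states. For some starting state, the total variation distance between the resulting distribution at level $N$ and $\pi$ is at least*

$$\frac1{8(N+1)}-256Nk\,e^{-\kappa m}.$$

## 4. Bounding the Spectral Gap of PT

### 4.1. Definitions

The *signature* $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_N)$ of a PT state lists its hidden vectors. Let $\Sigma$ be the set of the $2^{n(N+1)}$ signatures, let $\Omega_{\boldsymbol\sigma}$ be the set of states with signature $\boldsymbol\sigma$, and put $\pi^*(\boldsymbol\sigma)=\pi_{\rm PT}(\Omega_{\boldsymbol\sigma})$. The *projection* of $P$ is the $\pi^*$-reversible matrix $\bar P$ given by

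$$\pi^*(\boldsymbol\sigma)\bar P(\boldsymbol\sigma,\boldsymbol\sigma')=\sum_{\boldsymbol x\in\Omega_{\boldsymbol\sigma}}\ \sum_{\boldsymbol x'\in\Omega_{\boldsymbol\sigma'}}\pi_{\rm PT}(\boldsymbol x)P(\boldsymbol x,\boldsymbol x').$$

### 4.2. General results

The first result combines equations (12) and (15) of Fischer and Igel [4], who follow Woodard et al. [6]. It is the only part of their analysis that we use.

**Theorem 2.** *For every binary RBM and every ladder, $\mathrm{Gap}(P)\ge\mathrm{Gap}(\bar P)/(32(N+1))$.*

The second is a standard path bound of the kind used by Holley and Stroock [20].

**Theorem 3.** *Suppose every $\boldsymbol\sigma\in\Sigma$ is joined to a fixed $\boldsymbol\sigma^*$ by a walk of at most $l$ steps. Suppose each step $(\boldsymbol\tau,\boldsymbol\tau')$ of this walk with $\boldsymbol\tau\ne\boldsymbol\tau'$ satisfies $\pi^*(\boldsymbol\tau)\bar P(\boldsymbol\tau,\boldsymbol\tau')\ge\varepsilon\pi^*(\boldsymbol\sigma)$. Then $\mathrm{Gap}(\bar P)\ge\varepsilon/(l|\Sigma|)$.*

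*Proof.* Erase loops so that no edge is repeated. The Cauchy–Schwarz inequality gives $\pi^*(\boldsymbol\sigma)(f(\boldsymbol\sigma)-f(\boldsymbol\sigma^*))^2\le l\,\mathcal E(f)/\varepsilon$. The sum of the left side over $\boldsymbol\sigma$ is at least $\mathrm{Var}_{\pi^*}(f)$. ∎

## 5. Proof of the main result

Formula (2) comes from a model with two types of phases. A disordered phase has log-weight $0$ at every inverse temperature $s$, and two symmetric ordered phases have log-weight $mq_z(s)$. If $y_t<z<y_{t+1}$, the ordered phases take over between levels $t$ and $t+1$. The replica at level $t+1$ can leave its phase by becoming disordered, at exponential cost $A_t(z)$. It can also exchange with an ordered replica produced at level $t$, at cost $B_t(z)$.

The main task is to show that an RBM with many phases and many transitions is no worse than this model. Step 1 expresses the transition probabilities through free energies. Step 2 decomposes the free energy of an arbitrary RBM into single transitions of total mass at most one. Step 3 constructs one walk that is good for all single transitions simultaneously, and step 4 integrates over them to prove part (a). Steps 5 and 6 prove part (b).

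### 5.1. Step 1: Bounding the transitions of $\bar P$

Fix an RBM in $\mathcal R(m,n,a)$. Let $u_j(\boldsymbol h)=\frac12(b_j+\sum_iw_{ij}h_i)\in[-a,a]$. For a suitable number $d_{\boldsymbol h}$,

$$-E(\boldsymbol v,\boldsymbol h)=m\,d_{\boldsymbol h}+\sum_ju_j(\boldsymbol h)(2v_j-1).$$

Writing $\langle\cdot\rangle$ for the average over uniformly distributed visible vectors, define

$$L_{\boldsymbol h}(s)=\frac1m\ln\big\langle e^{-sE(\boldsymbol v,\boldsymbol h)}\big\rangle=s\,d_{\boldsymbol h}+\frac1m\sum_j\ln\cosh\big(s\,u_j(\boldsymbol h)\big). \tag{3}$$

Then $\pi^*(\boldsymbol\sigma)=e^{m\Phi(\boldsymbol\sigma)}/\mathcal Z$, where $\Phi(\boldsymbol\sigma)=\sum_tL_{\sigma_t}(\beta_t)$ and $\mathcal Z$ is a normalizing constant.

Our walks use two kinds of steps, and we assign a *height* to each. A *refresh* changes $\tau_0$ arbitrarily and has height $\Phi(\boldsymbol\tau)$. A *swap* exchanges $\tau_t$ and $\tau_{t+1}$ and has height

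$$\sum_{i\ne t,t+1}L_{\tau_i}(\beta_i)+\min_{\beta_t\le s\le\beta_{t+1}}\big[L_{\tau_t}(s)+L_{\tau_{t+1}}(2\bar\beta_t-s)\big]. \tag{4}$$

In both cases the height is a sum of one value of each $L_{\tau_i}$. We call the argument of $L_{\tau_i}$ the *position* of that entry during the step.

**Lemma 1.** *A step from $\boldsymbol\tau$ to $\boldsymbol\tau'\ne\boldsymbol\tau$ of height $\Theta$ satisfies*

$$\pi^*(\boldsymbol\tau)\bar P(\boldsymbol\tau,\boldsymbol\tau')\ge\frac{\exp(m\Theta-a\sqrt{2m})}{2^{n+4}(N+1)\,\mathcal Z}.$$

*Proof.* The holding probabilities give $P\ge T/4$ and $P\ge Q/4$ entrywise. A hidden update at level $0$ is uniform, so a refresh has $\bar P(\boldsymbol\tau,\boldsymbol\tau')\ge1/(2^{n+4}(N+1))$.

For a swap, write $E=E(\boldsymbol v,\tau_t)$ and $E'=E(\boldsymbol v',\tau_{t+1})$, with independent $\boldsymbol v$ and $\boldsymbol v'$. The Metropolis rule gives

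$$\pi^*(\boldsymbol\tau)\bar P(\boldsymbol\tau,\boldsymbol\tau')\ge\frac{\exp\big(m\sum_{i\ne t,t+1}L_{\tau_i}(\beta_i)\big)}{8N\mathcal Z}\Big\langle\min_{s\in\{\beta_t,\beta_{t+1}\}}e^{-sE-(2\bar\beta_t-s)E'}\Big\rangle . \tag{5}$$

Let $G(s)=\ln\langle e^{-sE-(2\bar\beta_t-s)E'}\rangle$, which is $m$ times the bracket in (4). Let $s^*$ minimize $G$ on $[\beta_t,\beta_{t+1}]$. Denote by $\mathbb E_*$ the expectation under the distribution proportional to $e^{-s^*E-(2\bar\beta_t-s^*)E'}$.

Under this distribution the $2m$ visible units are independent. Hence $D=E'-E$ has mean $G'(s^*)$ and variance at most $2ma^2$. Minimality gives $(s-s^*)G'(s^*)\ge0$ throughout the interval, and therefore $(s-s^*)D\ge-|D-\mathbb E_*D|$. By Jensen's inequality, the average in (5) is at least

$$e^{G(s^*)}\,\mathbb E_*e^{-|D-\mathbb E_*D|}\ge e^{G(s^*)-a\sqrt{2m}} .\qquad∎$$

### 5.2. Step 2: Decomposing the free energy into single transitions

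Let $\varphi(s)=\max_{\boldsymbol h}L_{\boldsymbol h}(s)$, and write $r_+=\max\{r,0\}$.

**Lemma 2.** *There are a constant $d$ and a measure $\mu$ on $[0,\ell(1)]$ of total mass at most $1$ with the following properties, where*

$$\Lambda_\zeta(s)=d\,s+\int_{[0,\zeta]}q_z(s)\,\mu(\mathrm dz).$$

*(i) $\varphi(s)=d\,s+\int q_z(s)_+\,\mu(\mathrm dz)$ for all $s\in[0,1]$.*

*(ii) For each $\zeta\in[0,\ell(1)]$ there is a hidden vector $\boldsymbol h(\zeta)$ with $L_{\boldsymbol h(\zeta)}\ge\Lambda_\zeta$ on $[0,1]$.*

*(iii) For every $\boldsymbol h$, every $t$ and every $s\in[0,\beta_t]$, with $\alpha=\mu([0,y_t])$,*

$$L_{\boldsymbol h}(s)\ge\Lambda_{y_t}(s)-(1-\alpha)C-\big(\varphi(\beta_t)-L_{\boldsymbol h}(\beta_t)\big).$$

*Proof.* Put

$$\chi(x)=x\tanh x-\ln\cosh x=\int_0^x\frac{r\,\mathrm dr}{\cosh^2r}. \tag{6}$$

For $0\le u\le a$, the derivative of $s^{-1}\ln\cosh(us)$ with respect to $s$ is $\chi(us)/s^2$. Its derivative with respect to $y(s)$ is therefore

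$$\frac{\chi(us)}{\chi(as)}=\frac{\int_0^su^2r\cosh^{-2}(ur)\,\mathrm dr}{\int_0^sa^2r\cosh^{-2}(ar)\,\mathrm dr}.$$

This ratio lies in $[0,1]$ because $\chi$ is increasing. It is a weighted average over $[0,s]$ of the nondecreasing function $r\mapsto u^2\cosh^2(ar)/(a^2\cosh^2(ur))$, so it is nondecreasing in $s$. By (3) we may thus write

$$L_{\boldsymbol h}(s)=s\,g_{\boldsymbol h}(y(s)),$$

where $g_{\boldsymbol h}$ is convex on $[0,\ell(1)]$ with slopes in $[0,1]$. The function $g=\max_{\boldsymbol h}g_{\boldsymbol h}$ has the same two properties.

Let $d=g(0)$. Define $\mu$ by taking $\mu([0,\zeta])$ to be the right derivative of $g$ at $\zeta$, or the left derivative if $\zeta=\ell(1)$. Then $g(\eta)=d+\int(\eta-z)_+\,\mu(\mathrm dz)$. Setting $\eta=y(s)$ and multiplying by $s$ proves (i).

Since $g$ is a finite maximum, some $g_{\boldsymbol h(\zeta)}$ has the same value and the same one-sided derivative as $g$ at $\zeta$. By convexity,

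$$g_{\boldsymbol h(\zeta)}(\eta)\ge g(\zeta)+\mu([0,\zeta])(\eta-\zeta)=d+\int_{[0,\zeta]}(\eta-z)\,\mu(\mathrm dz).$$

The same substitution proves (ii).

Finally, all slopes are at most $1$. For $\eta\le y_t$ this gives

$$g_{\boldsymbol h}(\eta)\ge g_{\boldsymbol h}(y_t)+\eta-y_t=\big[g(y_t)+\alpha(\eta-y_t)\big]+(1-\alpha)(\eta-y_t)-\big[g(y_t)-g_{\boldsymbol h}(y_t)\big].$$

Set $\eta=y(s)$ and multiply by $s$. The first term becomes $\Lambda_{y_t}(s)$, and the second becomes $(1-\alpha)q_{y_t}(s)\ge-(1-\alpha)C$. The last bracket is nonnegative and $s\le\beta_t$, so it contributes a loss of at most $\varphi(\beta_t)-L_{\boldsymbol h}(\beta_t)$. ∎

### 5.3. Step 3: Constructing the walks

We first choose a threshold between each pair of adjacent levels. The function

$$B_t(z)=\ell(\beta_{t+1})-2\ell(\bar\beta_t)+z\beta_t$$

is nondecreasing. At $z=y_t$ we have $q_z(\bar\beta_t)\ge0$, so $B_t(y_t)\le A_t(y_t)$, and (2) gives $B_t(y_t)\le\kappa$. Let $\zeta_t$ be the largest $z\in[y_t,y_{t+1}]$ with $B_t(z)\le\kappa$. By (2),

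$$B_t(z)\le\kappa\ \text{ for }y_t\le z\le\zeta_t,\qquad A_t(z)\le\kappa\ \text{ for }\zeta_t<z\le y_{t+1}. \tag{7}$$

A *token* is a hidden vector together with a *label* in $[0,\ell(1)]$. Labels serve only for bookkeeping and travel with their vectors. Let $H_t$ be the token $\boldsymbol h(y_t)$ with label $y_t$, and let $M_t$ be the token $\boldsymbol h(\zeta_t)$ with label $\zeta_t$. Lemma 2(i) and (ii) imply $L_{\boldsymbol h(y_t)}(\beta_t)=\varphi(\beta_t)$.

For tokens $X$ and $Y$ we define a walk $R_t(X,Y)$ from $(H_0,\dots,H_{t-1},X)$ to $(H_0,\dots,H_{t-1},Y)$ that leaves the levels above $t$ untouched. The walk $R_0(X,Y)$ is one refresh. For $t\ge1$ it has five stages:

1. Run $R_{t-1}(H_{t-1},M_{t-1})$.
2. Swap levels $t-1$ and $t$.
3. Run $R_{t-1}(X,Y)$.
4. Swap levels $t-1$ and $t$.
5. Run $R_{t-1}(M_{t-1},H_{t-1})$.

Its length is $2\cdot3^t-1$. Recursive paths that keep few replicas displaced were used by Lee and Shen [7]. What makes the present construction sharp is the exchange partner $M_{t-1}$, which is a most probable hidden vector at an inverse temperature between $\beta_{t-1}$ and $\beta_t$.

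Fix $z\in[0,\ell(1)]$, and call a token *active* if its label is at least $z$. The *score* of a step of $R_t$ is the sum of $q_z$ over the positions of the active tokens at levels $0,\dots,t$.

**Lemma 3.** *(i) If $t=0$ or $z>\zeta_{t-1}$, every step of $R_t(X,Y)$ has score at least $-I(z)$.*

*(ii) If $z\le y_t$ and both $X$ and $Y$ are active, every step of $R_t(X,Y)$ has score at least $\sum_{i\le t}q_z(\beta_i)_+-\kappa$.*

*Proof.* In (i), only $X$ and $Y$ can be active. By the recursion they are never present together. The score therefore has at most one term, and $q_z\ge-I(z)$.

We prove (ii) by induction on $t$. The case $t=0$ follows from $q_z(0)=0$. For $t\ge1$, define the *loss* of a step as $\sum_{i\le t}q_z(\beta_i)_+$ minus its score. A token $H_i$ at position $\beta_i$ contributes exactly $q_z(\beta_i)_+$. Two active tokens swapping at levels $t-1$ and $t$ contribute at least $2q_z(\bar\beta_{t-1})$, by convexity.

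*Case 1: $z\le y_{t-1}$.* The tokens $X,Y,H_{t-1},M_{t-1}$ are all active. In stages 1, 3 and 5, level $t$ holds an active token, so the induction hypothesis bounds the loss by $\kappa$. In stages 2 and 4 the loss is at most

$$q_z(\beta_{t-1})+q_z(\beta_t)-2q_z(\bar\beta_{t-1}).$$

This expression does not depend on $z$, and it equals $B_{t-1}(y_{t-1})\le\kappa$.

*Case 2: $y_{t-1}<z\le\zeta_{t-1}$.* Now $\sum_{i\le t}q_z(\beta_i)_+=q_z(\beta_t)$, and $X,Y,M_{t-1}$ are active. In stages 1, 3 and 5, level $t$ contributes $q_z(\beta_t)$. Part (i) applies to the lower levels, because $t=1$ or $z>y_{t-1}\ge\zeta_{t-2}$. The loss is thus at most $I(z)\le C\le\kappa$. In stages 2 and 4 it is at most $B_{t-1}(z)$, which is at most $\kappa$ by (7).

*Case 3: $\zeta_{t-1}<z\le y_t$.* By part (i), the loss is at most $q_z(\beta_t)+I(z)=A_{t-1}(z)$, which is at most $\kappa$ by (7). ∎

### 5.4. Step 4: Proof of part (a)

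Given $\boldsymbol\sigma$, let $X_t$ be the token $\sigma_t$ with label $y_t$. Run $R_t(X_t,H_t)$ for $t=0,1,\dots,N$. This walk has at most $3^{N+1}$ steps and ends at $\boldsymbol\sigma^*=(\boldsymbol h(y_0),\dots,\boldsymbol h(y_N))$.

Consider a step of $R_t(X_t,H_t)$ with height $\Theta$, and let $\alpha=\mu([0,y_t])$. The tokens at levels $0,\dots,t$ have labels at most $y_t$. Their positions lie in $[0,\beta_t]$ and sum to $\sum_{i\le t}\beta_i$.

Apply Lemma 2(iii) to $X_t$, and Lemma 2(ii) to the other tokens at these levels. The two corrections in (iii) are nonnegative, so we may subtract them even when $X_t$ is no longer present. Lemma 3(ii) then yields

$$\begin{aligned}\Theta\ \ge\ &\sum_{i>t}L_{\sigma_i}(\beta_i)+d\sum_{i\le t}\beta_i+\int_{[0,y_t]}\Big(\sum_{i\le t}q_z(\beta_i)_+-\kappa\Big)\mu(\mathrm dz)\\&-(1-\alpha)C-\big(\varphi(\beta_t)-L_{\sigma_t}(\beta_t)\big).\end{aligned}$$

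For $i\le t$ and $z>y_t$ we have $q_z(\beta_i)_+=0$. By Lemma 2(i), the right side therefore equals

$$\sum_{i<t}\varphi(\beta_i)+\sum_{i\ge t}L_{\sigma_i}(\beta_i)-\alpha\kappa-(1-\alpha)C\ \ge\ \Phi(\boldsymbol\sigma)-\kappa .$$

By Lemma 1, Theorem 3 applies with

$$\varepsilon=\frac{\exp(-\kappa m-a\sqrt{2m})}{2^{n+4}(N+1)},\qquad l=3^{N+1}.$$

Theorem 2 now gives part (a). ∎

### 5.5. Step 5: The extremal RBMs

Fix $z\in[0,\ell(1)]$, write $q=q_z$, and put $S=a\sum_j(2v_j-1)$. Consider the RBM

$$-E(\boldsymbol v,\boldsymbol h)=h_1(S-zm)+h_2(-S-zm). \tag{8}$$

Each visible unit receives the input $2a(h_1-h_2)$, so this RBM belongs to $\mathcal R(m,n,a)$. Any further hidden units have zero parameters and can be ignored.

Let $\xi=1$ if $S>zm$, let $\xi=-1$ if $S<-zm$, and let $\xi=0$ otherwise. Flipping all visible units and exchanging $h_1$ with $h_2$ preserves $E$ and reverses $\xi$.

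For an event $\mathcal A$, put $\nu_s(\mathcal A)=\sum_{h_1,h_2}\langle e^{-sE}\mathbf 1_{\mathcal A}\rangle$. Since $\langle e^{s(\pm S-zm)}\rangle=e^{mq(s)}$, we have $\pi_t=\nu_{\beta_t}/Z_t$ with

$$Z_t=1+e^{-2\beta_tzm}+2e^{mq(\beta_t)}\ge\max\{1,e^{mq(\beta_t)}\}. \tag{9}$$

**Lemma 4.** *For the RBM (8):*

*(i) $\pi_t(\xi=0)\le4/Z_t$, and $\nu_s(\xi\ne0)\le8e^{mq(s')}$ whenever $0\le s\le s'\le1$.*

*(ii) In stationarity, a visible update at level $t$ changes $\xi$ with probability at most $16e^{-mI(z)}/Z_t$.*

*(iii) If $Cm\ge1$, then $\pi(\xi\ne0)\ge1/4$.*

*Proof.* Part (i) follows from $-E\le(|S|-zm)_+$. For the second bound, use $e^{-sE}\le e^{s'(\pm S-zm)}$ on $\{\xi=\pm1\}$.

For (ii), the old and the new visible vector are independent given $\boldsymbol h$. The probability of leaving $\{\xi=1\}$ is therefore at most

$$\frac1{Z_t}\sum_{h_1,h_2}\min\{\nu_{\beta_t}(\boldsymbol h,\xi=1),\ \nu_{\beta_t}(\boldsymbol h,\xi\ne1)\}.$$

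Let $s_z$ minimize $q$ on $[0,1]$. For each $\boldsymbol h$, the inequality $-\beta_tE\le s_z(S-zm)$ holds on one of the two events:

- If $\boldsymbol h\ne(1,0)$, it holds on $\{\xi=1\}$, where $E\ge0$.
- If $\boldsymbol h=(1,0)$, it holds on $\{\xi=1\}$ when $\beta_t\le s_z$, and on $\{\xi\ne1\}$ otherwise.

Each minimum is thus at most $e^{-mI(z)}$. A change of $\xi$ enters or leaves $\{\xi=1\}$ or $\{\xi=-1\}$. These four events are equally likely by reversibility and symmetry, which proves (ii).

For (iii), we have $q(1)\ge0$, so (9) gives $\pi(h_1\ne h_2)\ge1/2$. For every $s\in[0,1]$,

$$\pi\big(S\le zm\mid\boldsymbol h=(1,0)\big)\le\big\langle e^{S-m\ell(1)}\mathbf 1_{\{S\le m\ell(1)\}}\big\rangle\le\big\langle e^{s(S-m\ell(1))}\big\rangle .$$

The best $s$ makes the right side $e^{-Cm}$. By symmetry, $\pi(\xi\ne0)\ge(1-e^{-1})/2>1/4$. ∎

### 5.6. Step 6: Proof of part (b)

Let $\xi_t$ be the value of $\xi$ at level $t$. For $J\ge1$, let $F$ be the sum of the first $J$ nonzero entries of $(\xi_N,\xi_{N-1},\dots,\xi_0)$, or of all nonzero entries if there are fewer than $J$.

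Under $\pi_{\rm PT}$, conditionally on which entries are nonzero, their signs are independent and fair. So $\mathrm{Var}(F)$ is the expected number of entries counted, which is at least $1/4$ by Lemma 4(iii).

An elementary move changes $F$ by at most $2$. Suppose that, in stationarity, every elementary move changes $F$ with probability at most $p$. A step of $P$ consists of at most three such moves, so the Cauchy–Schwarz inequality gives $\mathcal E(F)\le\frac12\cdot9\cdot4p$. By (1),

$$\mathrm{Gap}(P)\le72p. \tag{10}$$

Hidden updates never change $F$. A swap can change $F$ only if both exchanged entries are nonzero.

*The exponent $C$.* Take $z=\ell(1)$ and $J=N+1$. Then $F$ is invariant under all swaps. By Lemma 4(ii) and (9), we may take $p=16e^{-Cm}$. This RBM does not depend on the ladder, and (10) gives $\mathrm{Gap}(P)\le2^{11}e^{-Cm}$.

*The exponent $K_r$.* Let $z\in[y_r,y_{r+1}]$ attain the maximum in (2), and take $J=N-r$. All nonzero entries at levels above $r$ are counted. Entries at levels $0,\dots,r$ can be counted only on the event $U$ that some level above $r$ has $\xi=0$. For $t>r$ we have $q(\beta_t)\ge q(\beta_{r+1})$. Lemma 4(i) therefore gives

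$$\pi_{\rm PT}(U)\le4Ne^{-mq(\beta_{r+1})},$$

and $U$ is independent of levels $0,\dots,r$. Swaps among levels above $r$ leave $F$ unchanged. Four kinds of moves remain.

1. *A visible update at a level $t>r$.* By Lemma 4(ii), it changes $F$ with probability at most $16e^{-mA_r(z)}$.

2. *A visible update at a level $t\le r$.* A change of $F$ requires both $U$ and a change of $\xi_t$. The probability is at most $64Ne^{-mA_r(z)}$.

3. *A swap attempt at levels $t$ and $t+1\le r$.* A change requires $U$, $\xi_t\ne0$ and $\xi_{t+1}\ne0$. Lemma 4(i) with $s'=\bar\beta_r$ bounds the probability by
$$4Ne^{-mq(\beta_{r+1})}\big(8e^{mq(\bar\beta_r)}\big)^2=256Ne^{-mB_r(z)}.$$

4. *A swap attempt at levels $r$ and $r+1$.* The stationary probability of a particular exchange is the smaller of the probabilities of the pair before and after it. Bounding this by their geometric mean, we see that two nonzero entries are exchanged with probability at most
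$$\frac{\nu_{\bar\beta_r}(\xi\ne0)^2}{Z_rZ_{r+1}}\le64e^{-mB_r(z)}.$$

Thus $p=256Ne^{-K_rm}$ is admissible. Choosing the construction that corresponds to the largest term in (2), we obtain an RBM and a function $F$ for which

$$p=256Ne^{-\kappa m} \tag{11}$$

is admissible. Inserting (11) into (10) proves part (b). ∎

## 6. Discussion

Theorem 1 shows how far the parameter dependence in [4] can be improved when $nN=o(m)$. The bound of Fischer and Igel is at most $\exp(-\sum_i|c_i|)\prod_jf_j^2$, where $f_j$ is the ratio of the smallest to the largest activation probability of visible unit $j$. On $\mathcal R(m,n,a)$ the product alone can be $e^{-4am}$. The true exponent does not involve the hidden biases, and by Appendix A it satisfies

$$C\le\kappa\le\min\{\tfrac12\ln\cosh a,\ \ln2\}.$$

It is quadratic in $a$ for weak inputs and bounded for strong inputs. The exponential dependence on $m$ cannot be removed for any $a>0$, which confirms the torpid mixing hypothesis of [4]. The mechanism is the first-order transition identified in [9, 10]. Our contribution is the exact exponent, including the proof that no RBM in the class has a larger one.

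The result also measures the worst-case benefit of tempering. Take $z=0$ in (8), assume $Cm\ge1$, and use $\xi$ as a test function. Lemma 4 shows that the untempered Gibbs sampler with a random choice of layer has gap at most $128e^{-m\ln\cosh a}$. Every ladder therefore at least halves the worst-case exponent. An optimal ladder divides it by at least four, since $C\le\frac14\ln\cosh a$.

For weak inputs, Corollary 2 gives the following values.

| Ladder | $\lim_{a\to0}\kappa/a^2$ |
|---|---|
| $0,\ 1$ | $0.25$ |
| $0,\ 1/2,\ 1$ | $\approx0.157$ |
| $0,\ 1/3,\ 2/3,\ 1$ | $\approx0.131$ |
| $0,\ 1/4,\ 1/2,\ 3/4,\ 1$ | $0.125$ |
| $0,\ 1/\sqrt2,\ 1$ | $0.125$ |

So the largest difference of inverse temperatures does not rank ladders correctly. For weak inputs, a short uniform ladder is too coarse near $\beta=1$. For strong inputs it is too coarse near $\beta=0$, although the relative loss is then small, because $C\to\ln2$ as $a\to\infty$. Inequality (12) below shows that every sufficiently fine ladder, uniform or not, has $\kappa=C$.

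The results have three limitations. First, they concern the worst case over a class, and an individual RBM may profit greatly from more than four chains. Second, the prefactor in Theorem 1(a) is exponential in $nN$. We therefore do not determine the exponent when the two layers have comparable sizes, and in that regime part (a) need not improve on [4]. The roles of the layers can be exchanged if the visible layer is the small one. Third, for the non-reversible variant we prove only the lower bound on the convergence time given in Corollary 3.

## 7. Conclusion

For RBMs with bounded visible inputs, $n\ge2$ and $nN=o(m)$, we determined the worst-case exponent of the spectral gap of PT as a function of the ladder. Two hidden units suffice to attain it. The best exponent over all ladders is a Chernoff information. Four suitably placed chains reach it for every input bound, and no fixed number of uniformly spaced chains does. Finding the exponent when both layers are large remains open.

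## Appendix A. Optimizing the ladder

**Preliminary bounds.** Let $\Gamma(s)=s\ell(1)-\ell(s)$. Its maximizer is the number $\gamma$ of Corollary 1, and $C=\Gamma(\gamma)=\chi(a\gamma)$, with $\chi$ as in (6). Concavity of $\tanh$ gives

$$\tanh(a\gamma)=\int_0^1\tanh(as)\,\mathrm ds\le\tanh(a/2),$$

so $0<\gamma\le1/2$. By (6), $\chi$ is increasing, $\chi\le\ln2$, and $\chi(x)/x^2$ is nonincreasing and at most $1/2$.

Since $B_t$ is nondecreasing and $y'(s)=\chi(as)/s^2$,

$$K_t\le B_t(y_{t+1})=2\bar\beta_t\big(y_{t+1}-y(\bar\beta_t)\big)\le\Big(1-\frac{\beta_t}{\beta_{t+1}}\Big)\chi(a\beta_{t+1})\le\frac{a^2}2(\beta_{t+1}-\beta_t). \tag{12}$$

In particular, $\kappa\le\ln2$. Substituting $y(s)=\ell(1)-\Gamma(s)/s$ also gives

$$B_t(y_{t+1})=2\Gamma(\bar\beta_t)-\Big(1+\frac{\beta_t}{\beta_{t+1}}\Big)\Gamma(\beta_{t+1}). \tag{13}$$

Because $\ell''$ is decreasing and $\ell(0)=\ell'(0)=0$, we have $\ell(xs)\ge x^2\ell(s)$ for $x\in[0,1]$. Hence $x\ell(s)-\ell(xs)\le\ell(s)/4$. It follows that $C\le\ell(1)/4$ and $B_t(y_{t+1})\le\ell(1)/2$, so $\kappa\le\ell(1)/2$. Finally, $\Gamma(s)\to(1-s)\ln2$ as $a\to\infty$ for each fixed $s>0$, so $C\to\ln2$.

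**Proof of Corollary 1.** Since $\beta_1=\gamma$, (12) gives $K_0\le C$. It remains to bound $K_1$ and $K_2$.

*The case $a\le3$.* The function $a\mapsto\int_0^1\tanh(as)\,\mathrm ds$ is concave and vanishes at $0$. At $a=3$ it is at least $1-(\ln2)/3>3/4$. Hence $a\gamma\ge\tanh(a\gamma)\ge a/4$, that is, $\gamma\ge1/4$.

Put $\psi(x)=C-\Gamma(\gamma+x(1-\gamma))$ for $x\in[0,1]$. Then $\psi(0)=\psi'(0)=0$, $\psi(1)=C$, and $\psi''$ is positive and decreasing. So $\psi(x)/x$ is nondecreasing and $\psi(x)/x^2$ is nonincreasing. The points $\bar\beta_1,\beta_2,\bar\beta_2$ correspond to $x=3/14,\ 3/7,\ 5/7$. By (13),

$$K_2\le2\big(C-\psi(5/7)\big)\le\tfrac{48}{49}C .$$

Let $\psi_0=\psi(3/7)$. Then $\psi_0\le3C/7$ and $\psi(3/14)\ge\psi_0/4$. Also $\beta_1/\beta_2=7\gamma/(3+4\gamma)\ge7/16$. Again by (13),

$$K_1\le2C-\tfrac12\psi_0-\tfrac{23}{16}(C-\psi_0)=\tfrac9{16}C+\tfrac{15}{16}\psi_0\le\tfrac{27}{28}C .$$

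*The case $a>3$.* Here $\tanh(a\gamma)\ge1-(\ln2)/a>\tanh1$, so $a\gamma>1$ and

$$e^{-2a\gamma}=\frac{1-\tanh(a\gamma)}{1+\tanh(a\gamma)}\le\frac{3\ln2}{5a}\le\tfrac35\gamma\ln2 .$$

Write $\ell(s)=as-\ln2+\rho(s)$, where $\rho(s)=\ln(1+e^{-2as})$ is positive, decreasing and at most $e^{-2as}$. Then $C=(1-\gamma)\ln2+\gamma\rho(1)-\rho(\gamma)$, which gives

$$\big(1-\tfrac85\gamma\big)\ln2\le C\le\big(1-\tfrac1a\big)\ln2. \tag{14}$$

By (12) and (14),

$$K_1\le\tfrac38\,\chi\big(\tfrac85a\gamma\big)\le\tfrac38\cdot\tfrac{64}{25}\,C<C,\qquad K_2\le\big(1-\tfrac85\gamma\big)\ln2\le C .$$

Thus $\kappa=C$ in both cases.

*The uniform ladder.* Since $B_0(0)\le A_0(0)$,

$$K_0\ge B_0(0)=\ell\big(\tfrac1N\big)-2\ell\big(\tfrac1{2N}\big)\ge\ln2-2e^{-a/N}.$$

If $a>3$ and $\kappa=C$, then (14) forces $2e^{-a/N}\ge(\ln2)/a$. Hence $a/N\le\ln(3a)$. ∎

**Proof of Corollary 2.** Parametrize $z=y(\theta)$ with $\theta\in[0,1]$. As $a\to0$, we have $q_z(s)/a^2\to s(s-\theta)/2$ uniformly in $s$ and $\theta$. Consequently $I(z)/a^2\to\theta^2/8$ and $C/a^2\to1/8$. Uniformly for $\theta\in[\beta_t,\beta_{t+1}]$,

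$$\frac{A_t(z)}{a^2}\to\frac12\Big(\beta_{t+1}-\frac\theta2\Big)^2,\qquad\frac{A_t(z)-B_t(z)}{a^2}\to\frac{\theta^2}8-\bar\beta_t\theta+\bar\beta_t^2 .$$

On this interval the limit of $A_t/a^2$ decreases and that of $B_t/a^2$ does not decrease. The smaller root of the last quadratic is $\theta_t=(2-\sqrt2)(\beta_t+\beta_{t+1})\ge\beta_t$. Put

$$\omega_t=\beta_{t+1}-\frac{\theta_t}2=\frac{\beta_t+\beta_{t+1}}{\sqrt2}-\beta_t>0 .$$

If $\theta_t\le\beta_{t+1}$, the two limits cross at $\theta_t$, and $K_t/a^2\to\omega_t^2/2$. Otherwise $\omega_t<1/2$, and the limit of $K_t/a^2$ is attained at $\theta=\beta_{t+1}$, where it is at most $\beta_{t+1}^2/8\le1/8$. This proves the formula.

For $N=2$, the conditions $\omega_0\le1/2$ and $\omega_1\le1/2$ read $\beta_1\le1/\sqrt2$ and $\beta_1\ge1/\sqrt2$. For the uniform ladder, $\max_t\omega_t=\sqrt2-1+(1-1/\sqrt2)/N$, which is at most $1/2$ exactly when $N\ge4$. ∎

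## Appendix B. Slow convergence of the original chain

**Proof of Corollary 3.** Take the RBM and the function $F$ that lead to (11). Condition on which entries $\xi_t$ are nonzero, and suppose $\xi_N\ne0$. Then $F$ is a sum of $j$ independent fair signs, one of which is $\xi_N$, with $1\le j\le N+1$. By exchangeability, the conditional expectation of $\xi_N\mathbf 1_{\{F>0\}}$ is $\mathbb E|F|/(2j)\ge1/(2j)$. With Lemma 4(iii) this gives

$$\mathbb E_{\pi_{\rm PT}}\big[\xi_N\mathbf 1_{\{F>0\}}\big]\ge\frac1{8(N+1)} .$$

Draw $\boldsymbol X^{(0)}$ from $\pi_{\rm PT}$, and let $\boldsymbol X^{(k)}$ be the state after the $k$ moves. All intermediate states have distribution $\pi_{\rm PT}$, so $F$ changes with probability at most $kp$. Therefore

$$\mathbb E\big[\xi_N(\boldsymbol X^{(k)})\,\mathbf 1_{\{F(\boldsymbol X^{(0)})>0\}}\big]\ge\frac1{8(N+1)}-kp .$$

Let $\delta$ be the largest total variation distance, over all starting states, between the distribution at level $N$ after the $k$ moves and $\pi$. Since $\xi$ has mean zero under $\pi$ and $|\xi|\le1$, the expectation of $\xi_N(\boldsymbol X^{(k)})$ from any starting state is at most $2\delta$. By symmetry, $\pi_{\rm PT}(F>0)\le1/2$. The left side above is thus at most $\delta$, and (11) completes the proof. ∎
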